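# Linear equations modulo 2 and the $L_1$ diameter via a Riesz product

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A=\{a_{ijk}\}_{i,j,k=1}^n$ be a real symmetric 3-tensor whose entries vanish whenever two indices coincide. Khot and Naor proved that the maximum of $\sum_{i,j,k}a_{ijk}x_ix_jx_k$ over $\{-1,1\}^n$ can be approximated within a factor $O\big(\sqrt{n/\log n}\big)$ in randomized polynomial time. We give a proof of about a page whose only external ingredient is the polynomial time solvability of a semidefinite program. Earlier proofs rest on anti-concentration estimates for sums of random signs. We replace these estimates by a single application of the Cauchy–Schwarz inequality to a Riesz product. The same argument yields the Khot–Naor approximation of the $L_1$ diameter of a well-bounded convex body given by a weak optimization oracle.

## 1 Introduction

How well can a polynomial time algorithm maximize a function on the discrete cube whose Fourier coefficients all lie on the third level? Fix $n\ge 3$ and a real tensor $A=\{a_{ijk}\}_{i,j,k=1}^n$ that is invariant under permutations of its indices and vanishes whenever two of them coincide. Write

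$$T(x,y,z)=\sum_{i,j,k=1}^n a_{ijk}x_iy_jz_k,\qquad f(x)=T(x,x,x),\qquad M=\max_{x\in\{-1,1\}^n}f(x).$$

The main theorem of Khot and Naor [8, Theorem 2.2] provides a randomized polynomial time algorithm that, with probability at least $\frac12$, estimates $M$ within a factor $O\big(\sqrt{n/\log n}\big)$. This paper gives a simpler proof.

The original proof compares $M$ with the maximum of $T$. It then uses Grothendieck's inequality to pass to the $L_1$ diameter of a convex body, and estimates this diameter by sampling random directions. Its technical core is the following inequality [8, Lemma 3.2], in which $x$ is uniform on $\{-1,1\}^n$, $h\in\mathbb R^n$ and $0<\lambda<\frac12$:

$$\Pr\left(\langle h,x\rangle\ge\sqrt{\frac{\lambda\log n}{n}}\,\|h\|_1\right)\ge\frac{c(\lambda)}{n^{\lambda}}.\tag{1}$$

The proof of (1) has two cases, depending on the ratio $\|h\|_2/\|h\|_1$. One uses a fourth moment bound and the Paley–Zygmund inequality. The other uses truncation and the Berry–Esseen theorem.

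The closest earlier arguments are the streamlined accounts in the survey [9, Section 2.1.4] and in the paper of Hsieh, Kothari, Pesenti and Trevisan [7, Section 2.5]. They choose the first argument of $T$ at random and approximately maximize the remaining bilinear form. This removes the convex body, but the analysis still rests on (1). The paper [7] also gives a deterministic algorithm, which rounds a compressed sum-of-squares relaxation. There the anti-concentration comes from a hitting set, built by splitting the coordinates into blocks and applying the Paley–Zygmund inequality to 4-wise independent signs.

We keep the sampling scheme and change its analysis. If the random signs had a bias $\delta$ toward a suitable vertex of the cube, linearity of expectation would show that the algorithm achieves $\Omega(\delta M)$ on average. The density of the biased distribution has second moment $(1+\delta^2)^n$, which is at most $n$ for $\delta=\sqrt{(\log n)/n}$. By Cauchy–Schwarz, unbiased signs therefore succeed with inverse polynomial probability. This needs no normal approximation, fourth moment, partition of the coordinates or case distinction. We apply it directly to the value of the final assignment, which is at most $M$ by definition, so the rest of the proof only involves expectations.

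The tools are classical. Biasing a measure is the method behind Cramér's large deviation lower bound (see [3]), and the density is a Riesz product, as in the theory of Sidon sets. The two rounding steps are also known, and we prove both in full. One is Rietz's proof of Grothendieck's inequality [11], made algorithmic by Alon and Naor [1]. The other is polarization with random signs, as used by He, Li and Zhang [6] (see also [7, Lemma 2.9]). Our contribution is the observation that Lemma 2.1 below can take the place of all the anti-concentration analysis.

The motivating application is Max-E3-Lin-2, with the objective studied by Håstad and Venkatesh [5]. Suppose we are given $N$ equations $w_i+w_j+w_k=b$ modulo 2, each in three distinct variables. Starting from $A=0$, let each equation add $(-1)^b/6$ to the six entries indexed by the orderings of $\{i,j,k\}$. If $w$ satisfies $m$ equations, then $f\big((-1)^{w_1},\dots,(-1)^{w_n}\big)=2(m-N/2)$. Theorem 2.3 therefore approximates the largest advantage over a random assignment within a factor $O\big(\sqrt{n/\log n}\big)$.

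## 2 A short analysis of the algorithm for Max-E3-Lin-2

Logarithms are natural, and $\operatorname{sign}(0)=1$. We begin with the change of measure.

**Lemma 2.1.** *Let $x$ be uniform on $\{-1,1\}^n$, and let $h\in\mathbb R^n$ and $L>0$. Suppose that a random variable $Z$ satisfies $|Z|\le L$ and $\mathbb E[Z\mid x]\ge\langle h,x\rangle$. For $\delta\in(0,1]$ put $\theta=\frac12\delta\|h\|_1$. Then*

$$\Pr(Z\ge\theta)\ge\left(\frac{\theta}{L}\right)^2e^{-\delta^2n}.$$

*Proof.* Let $W=\prod_{i=1}^n\big(1+\delta\operatorname{sign}(h_i)x_i\big)\ge0$. By independence,

$$\mathbb EW=1,\qquad \mathbb E[Wx_i]=\delta\operatorname{sign}(h_i),\qquad \mathbb EW^2=(1+\delta^2)^n\le e^{\delta^2n}.$$

Since $Z\le\theta+L\mathbf 1_{\{Z\ge\theta\}}$, the Cauchy–Schwarz inequality gives

$$2\theta=\mathbb E\big[W\langle h,x\rangle\big]\le\mathbb E[WZ]\le\theta+L\sqrt{e^{\delta^2n}\Pr(Z\ge\theta)}.\qquad\square$$

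One *trial* of the algorithm produces a point $\xi\in\{-1,1\}^n$ as follows.

1. Choose $x\in\{-1,1\}^n$ uniformly, and set $b_{jk}=\sum_i a_{ijk}x_i$.
2. By semidefinite programming, find unit vectors $u_1,\dots,u_n,v_1,\dots,v_n\in\mathbb R^{2n}$ that maximize $\sum_{j,k}b_{jk}\langle u_j,v_k\rangle$. Call the maximum $S(x)$. Draw a standard Gaussian vector $g\in\mathbb R^{2n}$, and set $y_j=\operatorname{sign}\langle g,u_j\rangle$ and $z_k=\operatorname{sign}\langle g,v_k\rangle$.
3. Draw two independent uniform signs $s,t$. Independently for each $i$, let $\xi_i$ be a uniformly chosen entry of the triple $(stx_i,\ sy_i,\ tz_i)$.

**Lemma 2.2.** *For every fixed $x^*\in\{-1,1\}^n$ we have $\mathbb E[f(\xi)\mid x]\ge\frac1{20}T(x,x^*,x^*)$.*

*Proof.* Fix $x$. Every monomial of $f$ has three distinct variables, so the mean of $f(\xi)$ given $y,z,s,t$ is $\frac1{27}f(stx+sy+tz)$. Expand this by trilinearity. A term in which $x,y,z$ occur $\alpha,\beta,\gamma$ times carries the sign $s^{\alpha+\beta}t^{\alpha+\gamma}$. Since $\alpha+\beta+\gamma=3$, this sign has mean zero unless $\alpha=\beta=\gamma=1$. There are six such terms, and $T$ is symmetric, so

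$$\mathbb E[f(\xi)\mid x]=\frac29\,\mathbb E_g\,T(x,y,z)=\frac29\sum_{j,k}b_{jk}\,\mathbb E_g[y_jz_k].\tag{2}$$

For a unit vector $u$ put $r_u=\operatorname{sign}\langle g,u\rangle-\sqrt{2/\pi}\,\langle g,u\rangle$. Rotation invariance gives $\mathbb E_g[g\operatorname{sign}\langle g,u\rangle]=\sqrt{2/\pi}\,u$, so $r_u$ is orthogonal in $L_2$ to every linear function of $g$. Hence

$$\mathbb E_g\,r_u^2=1-\frac2\pi,\qquad \mathbb E_g[y_jz_k]=\frac2\pi\langle u_j,v_k\rangle+\mathbb E_g[r_{u_j}r_{v_k}].$$

After division by $\sqrt{1-2/\pi}$, the functions $-r_{u_j}$ and $r_{v_k}$ are unit vectors in a Euclidean space of dimension at most $2n$. They are thus candidates in the maximization defining $S(x)$, and so

$$\sum_{j,k}b_{jk}\,\mathbb E_g[y_jz_k]\ge\frac2\pi S(x)-\Big(1-\frac2\pi\Big)S(x)=\Big(\frac4\pi-1\Big)S(x).\tag{3}$$

Finally, the candidates $u_j=\pm x_j^*e_1$ (with a common sign) and $v_k=x^*_ke_1$ show that $S(x)\ge|T(x,x^*,x^*)|$. As $\frac29\big(\frac4\pi-1\big)>\frac1{20}$, the lemma follows from (2) and (3). $\square$

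**Theorem 2.3** (Khot–Naor). *Let $n\ge3$, and let $A$ be a real symmetric $n\times n\times n$ tensor that vanishes whenever two indices coincide. Let $\mathrm{Alg}(A)$ be the largest value of $f(\xi)$ in $1600n^2$ independent trials. This number is computed in polynomial time and never exceeds $M$. With probability at least $\frac12$,*

$$\mathrm{Alg}(A)\ge\frac1{40}\sqrt{\frac{\log n}{n}}\cdot M.$$

*Proof.* Since $f$ is odd, $|f(\xi)|\le M$, and we may assume that $M>0$. Let $x^*$ maximize $f$ on the cube, and define $h\in\mathbb R^n$ by $\langle h,x\rangle=\frac1{20}T(x,x^*,x^*)$. Then $\|h\|_1\ge\langle h,x^*\rangle=M/20$. By Lemma 2.2, we can apply Lemma 2.1 with $Z=f(\xi)$, $L=M$ and $\delta=\sqrt{(\log n)/n}$. It gives

$$\Pr\left(f(\xi)\ge\frac{\delta M}{40}\right)\ge\frac{\delta^2e^{-\delta^2n}}{1600}=\frac{\log n}{1600n^2}\ge\frac1{1600n^2}.$$

The probability that every trial fails is therefore at most $1/e$. $\square$

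Multiplying the output by $40\sqrt{n/\log n}$ gives, with the same probability, a number between $M$ and $40\sqrt{n/\log n}\cdot M$. This is the normalization used in [8, Theorem 2.2].

**Remark 2.1.** The constant $\frac1{20}$ leaves room for finite precision. We have $S(x)\ge\max_{j,k}|b_{jk}|$, so for rational input a feasible solution of value at least $0.99\,S(x)$ can be found in polynomial time [4]. Using it costs less than $0.01\,S(x)$ in (3). Since $|T(x,y,z)|\le S(x)$, sampling $(y,z)$ within total variation distance $0.01$ costs at most another $0.02\,S(x)$. Lemma 2.2 is unaffected, because $\frac29\big(\frac4\pi-1.03\big)>\frac1{20}$.

## 3 Approximating the $L_1$ diameter

The proof of the main theorem is complete, and it did not involve convex bodies. We now show that the geometric result [8, Theorem 3.1] also has a short proof.

Write $\operatorname{diam}_1(K)=\max_{p,q\in K}\|p-q\|_1$, and let $B_2^n$ be the Euclidean unit ball. Our convex bodies are *well-bounded*: the input includes rationals $r,R>0$ such that $K$ contains a Euclidean ball of radius $r$ and lies in $RB_2^n$. A *weak optimization oracle* receives $c\in\mathbb Q^n$ and a rational $\eta>0$. It returns a point $p$ within Euclidean distance $\eta$ of $K$ such that $\langle c,p\rangle\ge\max_{q\in K}\langle c,q\rangle-\eta$.

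**Theorem 3.1** (Khot–Naor). *Consider well-bounded convex bodies $K\subseteq\mathbb R^n$, $n\ge3$, given by weak optimization oracles.*

*(i) There is a randomized oracle-polynomial time algorithm whose output never exceeds $\operatorname{diam}_1(K)$ and, with probability at least $\frac12$, is at least $\frac12\sqrt{(\log n)/n}\cdot\operatorname{diam}_1(K)$.*

*(ii) Suppose that, on every input with $r=1$ and $R=n$, a randomized algorithm makes at most $m\ge1$ oracle calls and with probability at least $\frac23$ outputs a number in $[\operatorname{diam}_1(K)/\rho,\ \operatorname{diam}_1(K)]$. Then $\rho\ge\sqrt{n/(2\log(8m))}$.*

An algorithm with a one-sided guarantee as in (i) reaches success probability $\frac34$ after two runs. Thus (ii) shows that the ratio in (i) is optimal up to a constant factor. Its proof uses the familiar device of attaching a hidden spike to a ball; compare [10, 2].

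*Proof.* (i) Put $D=\operatorname{diam}_1(K)$, and choose $p^*,q^*\in K$ with $\|p^*-q^*\|_1=D$. For uniform $x\in\{-1,1\}^n$, the width $w(x)=\max_{p,q\in K}\langle p-q,x\rangle$ satisfies

$$\max\big\{2r\sqrt n,\ \langle p^*-q^*,x\rangle\big\}\le w(x)\le D.$$

Two oracle calls, with $c=\pm x$ and $\eta=r/8$, determine $w(x)$ up to an additive error $r\sqrt n/4$. Subtracting this error bound gives a number $Z$ with $\frac34w(x)\le Z\le w(x)$. Apply Lemma 2.1 with $h=\frac34(p^*-q^*)$, $L=D$ and $\delta=\frac43\sqrt{(\log n)/n}\le1$ to get

$$\Pr\left(Z\ge\frac12\sqrt{\frac{\log n}n}\cdot D\right)\ge\frac{\log n}{4n}\,n^{-16/9}\ge\frac1{4n^3}.$$

The algorithm outputs the largest value of $Z$ in $4n^3$ independent trials.

(ii) Let $\tau=\sqrt{2\log(8m)}$, and for $\sigma\in\{-1,1\}^n$ let $K_\sigma=\operatorname{conv}\big(B_2^n\cup\{\pm\sigma/\tau\}\big)$. Then $\operatorname{diam}_1(K_\sigma)\ge2n/\tau$, while $\operatorname{diam}_1(B_2^n)=2\sqrt n$.

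Fix an oracle for $B_2^n$. Its answer to a query $c$ is also valid for $K_\sigma$ whenever $|\langle c,\sigma\rangle|\le\tau\|c\|_2$. Let the oracle for $K_\sigma$ give that answer in this case. For fixed $c$ and uniform $\sigma$, Hoeffding's inequality shows that the condition fails with probability at most $2e^{-\tau^2/2}=1/(4m)$.

Run the algorithm on $B_2^n$ and on $K_\sigma$ with the same random bits. The queries in the first run are independent of $\sigma$, so the runs differ with probability at most $\frac14$. Since $\frac14+\frac13+\frac13<1$, with positive probability they agree and are both correct. Their common output is then at least $2n/(\tau\rho)$ and at most $2\sqrt n$. Hence $\rho\ge\sqrt n/\tau$. $\square$

## 4 Discussion and open problems

• For $1\le k\le n$, take $\delta=\sqrt{k/n}$ in the proof of Theorem 2.3. Then $\lceil1600e^kn/k\rceil$ trials give the ratio $40\sqrt{n/k}$. This is the tradeoff between time and accuracy in [7, Theorem 1.2] for the cube. The algorithm of [7] is also deterministic and certifies an upper bound on $M$; our argument gives neither property.

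• We used $O(n^2)$ samples of $x$, whereas (1) allows $O(n^{1/4})$. This makes no difference to the theorem, but the same Riesz product proves (1) as well, at the price of a fourth moment calculation.

Let $h\ne0$ and $0<\delta\le\frac12$, and let $\mathbb E_W$ and $\Pr_W$ refer to the measure with density $W$ from Lemma 2.1. Under this measure, $Y=\langle h,x\rangle-\delta\|h\|_1$ is a sum of independent centered variables. The fourth moment of each is $(1+3\delta^2)/(1-\delta^2)\le3$ times its squared variance, so $\mathbb E_WY^4\le3(\mathbb E_WY^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,

$$\tfrac13\,\mathbb E_WY^2\le(\mathbb E_W|Y|)^2=4\big(\mathbb E_W\max\{Y,0\}\big)^2\le4\,\mathbb E_WY^2\cdot{\Pr}_W(Y\ge0).$$

Therefore $\frac1{12}\le\Pr_W(Y\ge0)\le\sqrt{e^{\delta^2n}\Pr(Y\ge0)}$. The choice $\delta^2=\lambda(\log n)/n$ gives (1) with $c(\lambda)=\frac1{144}$.

• Solving the semidefinite program is the only step of a trial that is not elementary. Can the ratio $O\big(\sqrt{n/\log n}\big)$ be attained by a combinatorial algorithm with an equally short analysis?
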